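# Learning payoffs in skill-based queues at a cost per line that does not grow with the network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider skill-based queues in which each of the $L$ compatibility lines has an unknown mean payoff. In a fixed network, polylogarithmic regret is known to be achievable as time tends to infinity. We ask whether the regret *per line* remains polylogarithmic when the network is large compared with the time available. We construct a routing algorithm whose regret at every time $t$, averaged over any distribution of mean payoffs with conditional densities at most $\kappa$, is $O(\kappa L\ln^3 t)$ plus a bounded queueing term. The constant is universal, and the algorithm does not know the distribution. A lower bound of order $\kappa L\ln^2 t$ shows that this is optimal up to one factor $\ln t$. Summing upper confidence bounds over lines does not suffice: in a network with only two actions, it gives regret at least of order $L\sqrt t$ at time $t=L/2$. The analysis combines Gaussian hypercontractivity with an isolation lemma for nonlinear perturbations of the transport problem.

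## 1 Introduction

Contact centers and service platforms match many types of customers to many servers, and the value of each match has to be learned during operation. Van Kempen, Sanders, Sloothaak and Wolf [1] model this as a skill-based queue with unknown payoffs. Their algorithm, UCB QR, chooses among the basic feasible solutions of a transport linear program (LP), called actions. For any $\beta>1$, they bound its regret by $O(\ln^{2\beta}t)$ as $t\to\infty$. The constant is proportional to the number of actions, and they suggest that the number $L$ of lines might take its place.

In this paper we ask what happens before this asymptotic regime begins. Consider a large network with bounded rates. By time $t$ each line has produced $O(t)$ observations, whatever the size of the network. If the network consisted of unrelated small systems, its regret would be proportional to $L$. However, the capacity constraints couple the lines along arbitrarily long cycles, and estimation errors accumulate along these cycles. *Does this coupling make learning more expensive per line?*

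The question requires some exclusion of ties, since one customer type and two nearly equal servers can already cost $\sqrt t$. In [1], ties are excluded by a nondegeneracy assumption. We use a quantitative version: the payoff vector $\theta$ is random, and each coordinate has density at most $\kappa$ given the others. The answer is then negative, up to one logarithmic factor. For every network and every $t$, Algorithm 1 satisfies

$$\mathbb E\,R^\theta(t)\le C\kappa L\ln^3(2+\bar\lambda t)+C\sum_j\mu_j/\varepsilon. \tag{1}$$

Here $R^\theta$ is the regret of [1], $\bar\lambda$ is the largest arrival rate, the $\mu_j$ are the service rates, $\varepsilon$ is the capacity slack, and $C$ is universal.

Three ideas lie behind (1).

*How gaps are avoided.* When $L$ is much larger than $t$, the optimal action generally cannot be identified. We therefore do not count suboptimal actions. We track how well the estimated LP approximates the losses of all feasible plans at once.

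*How exploration is priced.* A routing plan determines the accuracy of the next estimates. We add independent noise of that size to the payoffs and measure how much the LP value rises. Errors of opposite sign cancel along a cycle, as real estimation errors do.

*How the randomness of $\theta$ is used.* The noise level on one line depends on the payoffs of all lines, which obstructs integration over a single payoff. Hypercontractivity lets us replace these adaptive noise levels by one fixed nonlinear perturbation, which can be analyzed line by line.

### 1.1 Main contributions

**Regret lower bound.** Theorem 1 gives networks of every size on which all policies have average regret $\Omega(\kappa L\ln^2(t/\kappa^2))$.

**Adaptive routing algorithm.** Algorithm 1 solves one convex program per episode and routes at random. It does not enumerate actions and needs no warmup periods.

**Regret upper bound.** Theorem 2, the main result, establishes (1). The bound contains no gap, cycle length, smallest positive flow or number of actions, and no factor $\ln L$. It also holds for combinatorial semi-bandits with any action set and independent rewards.

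**An example.** Proposition 1 shows that the index used in UCB QR does not achieve (1).

### 1.2 Related literature

Payoff learning in queues is also studied in [2, 3], and asymptotically optimal policies for bandits with linear resource constraints are given in [4].

Without the queues, the problem is a fractional version of the combinatorial semi-bandit. The logarithmic finite-time bounds for general action sets in [5, 6, 7, 8] contain $L$ multiplied by the size of an action or by the inverse of the smallest gap between actions. Both factors are typically of order $L$ in the network of Theorem 1, so these bounds are at least quadratic in $L$ there. It is known from [6] that summing confidence intervals wastes independence. Proposition 1 is an average-case instance of that observation.

For random means, Lai [9] found the order $\ln^2t$ in classical bandits, and Theorem 1 is a finite-time variant of his lower bound. Atsidakou et al. [10] prove finite-time upper bounds of this order. Their bound for linear bandits contains the dimension times the expected inverse of the (clipped) smallest gap. To our knowledge, no earlier polylogarithmic bound is linear in $L$ uniformly over networks and times.

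Our use of random payoffs follows smoothed analysis [11], in the bounded-density form of Beier and Vöcking [12]. Lemma 5 is a nonlinear relative of the isolation lemmas in [12, 13]. The idea of choosing a sampling plan through an expected Gaussian maximum is taken from Wagenmaker, Katz-Samuels and Jamieson [7]. Comparing estimated and true losses inductively over epochs appears in [7, 14]. The new part of the analysis is the bound on the average cost of such a plan, in Lemmas 3–5.

### 1.3 Outline

Section 2 describes the model and Section 3 states the lower bound. Section 4 presents the algorithm, its guarantee and the steps of the proof. Section 5 treats the example. The appendices contain the proofs.

## 2 Model description

### 2.1 Arrival and service process

We use the model of [1]. Customers of type $i$ arrive as a Poisson process of rate $\lambda_i>0$, and server $j$ has exponential service times of rate $\mu_j$. Server $j$ can serve type $i$ if $e=(ij)$ belongs to a set $\mathcal L$ of $L$ lines. A service completion on line $e$ yields an observed Bernoulli payoff with mean $\theta_e\in[0,1]$. All these random elements are independent, and the system starts empty. The rates are known and $\theta$ is unknown.

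We write $\bar\lambda=\max_i\lambda_i$, and $D_e(t)$ for the number of completions on line $e$ by time $t$. The letter $C$ denotes universal constants.

### 2.2 Optimal transport LP and regret formulation

Fix $\varepsilon>0$ such that the set of *plans*

$$\mathcal P=\Big\{x\in\mathbb R_{\ge0}^L:\ \sum_jx_{ij}=\lambda_i\ \ \forall i,\quad \sum_ix_{ij}\le\mu_j-\varepsilon\ \ \forall j\Big\}\subseteq[0,\bar\lambda]^L \tag{2}$$

is nonempty. Its vertices are the actions of [1], and we allow them to be degenerate. For $c\in\mathbb R^L$, define the LP value and the loss of a plan by

$$h(c)=\max_{y\in\mathcal P}\langle c,y\rangle,\qquad \Delta_c(x)=h(c)-\langle c,x\rangle .$$

Let $x^\theta$ be an optimal plan for $\theta$, and let $\mathbb E^\theta$ denote expectation for fixed $\theta$. The regret of a policy is

$$R^\theta(t)=t\,h(\theta)-\sum_e\theta_e\,\mathbb E^\theta D_e(t). \tag{3}$$

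### 2.3 Routing policies

As in [1], we seek policies with bounded expected backlog that respect the slack:

$$\sup_{t\ge0}\Big(\lambda_it-\sum_j\mathbb E^\theta D_{ij}(t)\Big)<\infty\quad\forall i,\qquad \sum_i\mathbb E^\theta D_{ij}(t)\le(\mu_j-\varepsilon)t\quad\forall j,t. \tag{4}$$

Under *random routing* with plan $x$, an arriving type-$i$ customer joins the virtual queue of server $j$ with probability $x_{ij}/\lambda_i$ and stays there until served. Each server works through its virtual queue in order of arrival. Put $B=\sum_j\mu_j/\varepsilon$.

**Lemma 1.** *Random routing with any predictable process of plans $x(s)\in\mathcal P$ satisfies (4), and*

$$0\le R^\theta(t)-\int_0^t\mathbb E^\theta\Delta_\theta(x(s))\,ds\le B .$$

*Moreover, the probability that some customer present at server $j$ at time $t$ is still there at time $t+s$ is at most $\exp(-\varepsilon s)$.*

We will also use the standard tail bound

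$$\mathbb P\big(\mathrm{Poisson}(\nu)\le\nu/2\big)\le\exp(-\nu/8). \tag{5}$$

### 2.4 Smooth payoff vectors

A random vector $\theta\in[0,1]^L$ is *$\kappa$-smooth* if, for every $e$, the conditional law of $\theta_e$ given the other coordinates has a density bounded by $\kappa$. Necessarily $\kappa\ge1$. The vector is drawn once, at time zero.

For example, the uniform distribution on any box of side $1/\kappa$ in $[0,1]^L$ is $\kappa$-smooth. Thus an adversary may choose the network, the rates, and every payoff up to precision $1/\kappa$.

## 3 Regret lower bound

**Theorem 1.** *Consider $n$ customer types with two private servers each, so that $L=2n$. Let $\lambda_i=1$, $\mu_j=3$ and $\varepsilon=1$. Let $\kappa\ge2$, and let the $\theta_e$ be independent and uniform on the interval of length $1/\kappa$ centered at $1/2$. Then every policy satisfies*

$$\mathbb E\,R^\theta(t)\ge\frac{\kappa L}{368}\,\ln^2\frac{t}{128\kappa^2}\qquad\text{for all }t\ge128\kappa^2 .$$

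The proof is in Appendix A. The customer types in this network do not interact, so the theorem gives a lower bound on the cost of learning without any coupling.

## 4 Adaptive queue routing policy

### 4.1 Description of the algorithm

Episode $k=1,2,\dots$ has length $H_k=2^k/\bar\lambda$ and starts with an estimate $c^k\in[0,1]^L$. Let $g$ be a standard Gaussian vector in $\mathbb R^L$, and let $\mathbb E_g$ denote expectation over $g$ alone. For $x\in\mathcal P$, define

$$\sigma^k_e(x)=(1+H_kx_e)^{-1/2},\qquad p^k_e(x,g)=48\,\sigma^k_e(x)\,g_e+272k\,\sigma^k_e(x)^2, \tag{6}$$

$$\Phi_k(x)=\mathbb E_g\,h\big(c^k+p^k(x,g)\big)-\langle c^k,x\rangle. \tag{7}$$

The number $\sigma_e^k(x)$ is roughly the standard error on line $e$ after one episode of plan $x$. Thus $\Phi_k(x)$ is the estimated loss $\Delta_{c^k}(x)$ plus the rise in the LP value caused by the remaining uncertainty.

**Algorithm 1.** Set $c^1=0$. For $k=1,2,\dots$:

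1. Choose $x^k\in\mathcal P$ with $\Phi_k(x^k)\le\min_{\mathcal P}\Phi_k+L/H_k$.
2. Use random routing with plan $x^k$ for $H_k$ time units.
3. Let $c_e^{k+1}$ be the average of the payoffs observed on line $e$ during this episode, or $0$ if there were none.

### 4.2 Regret upper bound

**Theorem 2.** *There is a universal constant $C$ with the following property. For every network and every $\varepsilon>0$ with $\mathcal P\neq\emptyset$, Algorithm 1 satisfies (4). For every $\kappa$-smooth $\theta$ and every $t\ge0$,*

$$\mathbb E\,R^\theta(t)\le C\kappa L\ln^3(2+\bar\lambda t)+CB. \tag{8}$$

Suppose that the rates are bounded, $\varepsilon$ is fixed and every server has a line. Then $B=O(L)$, and the regret per line is $O(\kappa\ln^3(2+t))$ uniformly over all such networks. By Markov's inequality, $1/\delta$ times the bound (8) holds at a given time for all but a fraction $\delta$ of the payoff vectors in any box of side $1/\kappa$.

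### 4.3 Proof outline

Steps 1 and 2 concern a fixed $\theta$ and bound the regret by a static quantity $\Gamma_k(\theta)$. Steps 3 and 4 show that $\mathbb E\,\Gamma_k(\theta)\le C\kappa Lk^2$. The lemmas are proven in Appendix C and combined in Appendix B.

#### 4.3.1 Step 1. Comparing estimated and true losses

Define

$$f(w)=\max_{y\in\mathcal P}\Big(\langle w,y\rangle-\tfrac1{15}\Delta_\theta(y)\Big),\qquad \eta_k=f(c^k-\theta)+f(\theta-c^k)\ge0. \tag{9}$$

The quantity $\eta_k$ measures the estimation error, discounted on plans that are poor anyway.

**Lemma 2.** *For every $x\in\mathcal P$,*

$$\tfrac{14}{15}\Delta_\theta(x)-\eta_k\le\Delta_{c^k}(x)\le\tfrac{16}{15}\Delta_\theta(x)+\eta_k. \tag{10}$$

*Furthermore,*

$$\mathbb E^\theta\eta_{k+1}\le\tfrac18\,\mathbb E^\theta\big(\Phi_k(x^k)+\eta_k\big)+\frac{2L}{H_k}+2\sum_j\mu_j\exp(-\varepsilon H_k/2). \tag{11}$$

#### 4.3.2 Step 2. Bounding the value of the convex program

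A *monotone rule* is a measurable map $Y:\mathbb R^L\to\mathcal P$ such that $Y_e(g)$ is nondecreasing in $g_e$ for every $e$. Write $\bar Y=\mathbb E_gY(g)$, and define

$$\Gamma_k(\theta)=H_k\sup_{Y}\Big(48\sum_e\sigma_e^k(\bar Y)\,\mathbb E_g\big(g_eY_e(g)\big)-\tfrac13\Delta_\theta(\bar Y)\Big), \tag{12}$$

where the supremum is over monotone rules. The function $\Gamma_k$ is Lipschitz, and the constant rule $x^\theta$ shows that it is nonnegative. It is large when a nearly optimal rule can follow the estimation noise of its own average plan.

**Lemma 3.** *Let $M_k=2\Gamma_k(\theta)+545kL$. Then*

$$\Phi_k(x^k)\le\eta_k+M_k/H_k,\qquad \Delta_\theta(x^k)\le3\eta_k+2M_k/H_k. \tag{13}$$

#### 4.3.3 Step 3. Removing the adaptive noise levels

The weights $\sigma_e^k(\bar Y)$ in (12) depend on the rule, and hence on all of $\theta$. Up to scaling, they are derivatives of a square root at the mean flow. We could therefore replace them by the square root itself if the flow stayed close to its mean. A rule need not have this property, but a suitable average of it does.

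For $0\le\rho\le1$, let

$$T_\rho F(\xi)=\mathbb E_gF\big(\rho\xi+\sqrt{1-\rho^2}\,g\big)$$

be the Ornstein–Uhlenbeck operator. From here on, $\xi$ is a standard Gaussian vector in $\mathbb R^L$ that is independent of everything else.

**Lemma 4.** *Let $k\ge1$, and let $F:\mathbb R^L\to[0,2^k]$ be measurable and nondecreasing in coordinate $e$. Put $a=\mathbb E_g(g_eF(g))$, $b=\mathbb E_gF(g)$ and $\rho=(2k)^{-1/2}$. Then*

$$\frac a{\sqrt{1+b}}\le2+4\sqrt{2k}\;\mathbb E_\xi\Big(\xi_e\sqrt{1+T_\rho F(\xi)}\Big).$$

#### 4.3.4 Step 4. Averaging over the payoffs

It remains to bound the effect of a fixed nonlinear perturbation with random signs.

**Lemma 5.** *Let $\mathcal Z\subseteq[0,U]^L$ be nonempty and compact, let $\psi\in C^1[0,U]$, and let $\theta$ be $\kappa$-smooth. Then*

$$\mathbb E\max_{z\in\mathcal Z}\Big(\langle\theta,z\rangle+\sum_e\xi_e\psi(z_e)\Big)-\mathbb E\max_{z\in\mathcal Z}\langle\theta,z\rangle\le\kappa L\int_0^U\psi'(s)^2\,ds .$$

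The perturbed problem is not concave. The proof instead identifies the payoff thresholds at which a line gains flow with an isotonic regression, which depends nonexpansively on the perturbation.

### 4.4 Discussion

#### 4.4.1 Individual payoff vectors

Appendix B shows that for every $\theta\in[0,1]^L$, with $n=\lfloor\log_2(2+\bar\lambda t)\rfloor$,

$$R^\theta(t)\le C\Big(\sum_{k\le n}\Gamma_k(\theta)+Ln^2+B\Big). \tag{14}$$

This also gives guarantees without averaging. If $0\le W\le2^k$, truncating $|g_e|$ at $\sqrt{2k}$ gives $\mathbb E(|g_e|W)\le\sqrt{2k}\,(1+\mathbb EW)$. Apply this to $H_kY_e$ and to $H_k|Y_e-x_e^\theta|$, and denote their means by $b_e$ and $d_e$. Since $\mathbb Eg_e=0$, we obtain

$$H_k\,\sigma_e^k(\bar Y)\,\mathbb E_g(g_eY_e)\le\sqrt{2k\,(1+\min\{b_e,d_e\})}.$$

Let $\Lambda=\sum_i\lambda_i$. As $\sum_eb_e=H_k\Lambda$, the Cauchy–Schwarz inequality and (14) give $R^\theta(t)\le C(\sqrt{L\Lambda tn}+Ln^2+B)$ for every $\theta$.

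If $x^\theta$ is the unique optimum, then $\|x-x^\theta\|_1\le C_\theta\Delta_\theta(x)$ on the polytope $\mathcal P$, for some constant $C_\theta$. Hence $\sum_ed_e\le C_\theta H_k\Delta_\theta(\bar Y)$, which gives $\Gamma_k(\theta)=O(k)$. In a fixed network we thus have $R^\theta(t)=O(\ln^2t)$, compared with $O(\ln^{2\beta}t)$ in [1].

#### 4.4.2 Computation

The map $(m,s)\mapsto\mathbb E_gh((m_e+s_eg_e)_e)$ is convex, and it is nondecreasing in $m$ and in $s\ge0$. Since $\sigma^k_e$ and its square are convex, so is $\Phi_k$. An unbiased subgradient costs one transport LP.

In the variables $H_kx$, the domain has squared diameter at most $L4^k$, and this subgradient of $H_k\Phi_k$ has second moment $O(Lk^24^k)$. Projected stochastic subgradient descent [18] therefore meets the tolerance in line 1, in expectation, after $O(k^216^k)$ iterations. This is polynomial in $\bar\lambda t$. Meeting the tolerance in expectation suffices, because it enters the proof linearly.

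#### 4.4.3 Combinatorial semi-bandits

Let $\mathcal P$ be the convex hull of any nonempty action set in $\{0,1\}^L$, with independent rewards in $[0,1]$. Take $\bar\lambda=1$, and in each round of episode $k$ draw an independent action with mean $x^k$. The sample counts are then binomial, obey the same lower tail bound (5), and are not delayed. The proof applies with $B=0$ and gives average regret at most $C\kappa L\ln^3(2+t)$.

#### 4.4.4 The remaining logarithm

Theorems 1 and 2 differ by one factor $\ln t$, and we have not closed this gap. Algorithm 1 discards its observations after every episode, so we expect the loss to lie in the upper bound. We have not optimized the constants in (6).

## 5 Example: the long chain

The long chain [19] has types and servers indexed by $\mathbb Z/n\mathbb Z$, with lines $(i,i)$ and $(i,i+1)$. Let $\lambda_i=1$, $\mu_j=2$ and $\varepsilon=1$, so that $L=B=2n$. All capacity constraints are tight, and $\mathcal P$ is the segment between two perfect matchings. Let the $\theta_e$ be independent and uniform on $[0,1]$.

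Consider the *index policy* whose $k$th episode has length $\alpha\ln^\beta(2nk)+H_0$, for fixed $\alpha,H_0\ge1$ and $\beta>1$. After episode $k$, it uses random routing with an action $x$ that maximizes

$$\sum_{e:\,x_e>0}x_e\Big(\hat\theta_e+\sqrt{\ln(k)/N_e}\Big).$$

Here $\hat\theta_e$ is the average of all $N_e$ payoffs seen on line $e$, and a term is infinite if $N_e=0$. These are the episodes and the index of UCB QR. The policy differs from UCB QR in that both indices are refreshed after every episode and waiting customers are not reallocated.

**Proposition 1.** *There is a $c>0$ such that the index policy satisfies $\mathbb E\,R^\theta(n)\ge c\,n^{3/2}$ for all sufficiently large $n$.*

Choosing a matching by a coin toss and never learning also gives regret of order $n^{3/2}$ at time $n$. By Theorem 2, Algorithm 1 has regret $O(n\ln^3n)$. This does not conflict with [1], which treats a fixed nondegenerate network as $t\to\infty$.

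## A Proof of Theorem 1

The regret is a sum of nonnegative terms, one for each type. Fix a type, call its lines 1 and 2, and condition on the payoff parameters of all other types. Let $A$ be its number of arrivals by time $t$, so that $D_1+D_2\le A$ and $\mathbb EA=t$.

Take $|s-\frac12|\le\frac1{4\kappa}$ and $0<d\le\frac1{4\kappa}$. Let $\mathbb P$ and $\mathbb P'$ be the laws of the history up to time $t$ under $(\theta_1,\theta_2)=(s,s-d)$ and $(s,s+d)$. The corresponding regrets of this type satisfy

$$r\ge d\,\mathbb ED_2,\qquad r'\ge d\,\mathbb E'(A-D_2).$$

The two laws differ only through the payoffs on line 2. By Wald's identity, their Kullback–Leibler divergence $K$ is $\mathbb ED_2$ times the divergence of one payoff. Both means lie in $[\frac14,\frac34]$, so $K\le\frac{16}3(2d)^2\,\mathbb ED_2\le22\,d\,r$.

Let $E=\{D_2>t/4\}$. The Bretagnolle–Huber inequality [17, Theorem 14.2] states that $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12\exp(-K)$. On $E^c\cap\{A\ge t/2\}$ we have $A-D_2\ge t/4$. Hence, by (5),

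$$r+r'\ge\frac{d\,t}4\Big(\tfrac12\exp(-22\,d\,r)-\exp(-t/8)\Big).$$

Put $q=d(r+r')$. Since $d^2t\exp(-t/8)/4\le1$, we have $\exp(q)\ge1+q\ge\frac{d^2t}8\exp(-22q)$. Therefore

$$r+r'\ge\frac{\ln(d^2t/8)}{23d}.$$

The pair $(\theta_1,\theta_2)$ has density $\kappa^2$, and $s$ ranges over an interval of length $1/(2\kappa)$. The average regret of this type is thus at least

$$\frac\kappa2\int_{\sqrt{8/t}}^{1/(4\kappa)}\frac{\ln(v^2t/8)}{23v}\,dv=\frac\kappa{184}\ln^2\frac t{128\kappa^2}.$$

Summing over the $L/2$ types completes the proof. ∎

## B Proof of Theorem 2

Lemma 1 gives (4).

*Proof of (14).* Fix $\theta$ and put $u_k=H_k\mathbb E^\theta\eta_k$. Since $c^1=0$, we have $\eta_1\le\bar\lambda L$ and $u_1\le2L$. Substituting (13) into (11) and multiplying by $H_{k+1}=2H_k$ yields

$$u_{k+1}\le\tfrac12u_k+M_k+4H_k\sum_j\mu_j\exp(-\varepsilon H_k/2).$$

The intervals $(H_k/2,H_k]$ are disjoint, so

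$$\sum_kH_k\exp(-\varepsilon H_k/2)\le2\int_0^\infty\exp(-\varepsilon s/2)\,ds=4/\varepsilon.$$

Summing the recursion gives $\sum_{k\le n}u_k\le4L+2\sum_{k\le n}M_k+32B$.

Episode $k$ starts at time $(2^k-2)/\bar\lambda$, so exactly $n=\lfloor\log_2(2+\bar\lambda t)\rfloor$ episodes start by time $t$. By Lemma 1 and (13),

$$R^\theta(t)\le B+\sum_{k\le n}(3u_k+2M_k).$$

This proves (14).

*The average of $\Gamma_k$.* Let $\mathcal Z=H_k\mathcal P\subseteq[0,2^k]^L$ and $\rho=(2k)^{-1/2}$. For a monotone rule $Y$, put $Z=T_\rho(H_kY)$, coordinatewise. By convexity, $Z(\xi)\in\mathcal Z$ for every $\xi$. Also $\mathbb E_\xi Z=H_k\bar Y$.

Let $\psi(s)=576\sqrt{2k(1+s)}$. Applying Lemma 4 to each $H_kY_e$ gives

$$48H_k\sum_e\sigma_e^k(\bar Y)\,\mathbb E_g(g_eY_e)\le96L+\tfrac13\,\mathbb E_\xi\sum_e\xi_e\psi(Z_e(\xi)).$$

Moreover, $H_k\Delta_\theta(\bar Y)=\max_{z\in\mathcal Z}\langle\theta,z\rangle-\mathbb E_\xi\langle\theta,Z(\xi)\rangle$. Replacing $Z(\xi)$ by the best point of $\mathcal Z$ gives a bound that no longer involves $Y$:

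$$\Gamma_k(\theta)\le96L+\tfrac13\Big[\mathbb E_\xi\max_{z\in\mathcal Z}\Big(\langle\theta,z\rangle+\sum_e\xi_e\psi(z_e)\Big)-\max_{z\in\mathcal Z}\langle\theta,z\rangle\Big].$$

We have $\int_0^{2^k}\psi'(s)^2ds=\frac12\,576^2\,k\ln(1+2^k)$. Lemma 5 therefore gives $\mathbb E\,\Gamma_k(\theta)\le C\kappa Lk^2$. Averaging (14) proves (8). ∎

## C Remaining proofs

### C.1 Proof of Lemma 1

The arrival intensity at server $j$ never exceeds $\mu_j-\varepsilon$. Adding dummy arrivals up to this rate produces a dominating M/M/1 queue that starts empty. Hence the number of customers at server $j$ is, at any time, stochastically dominated by the stationary number in that queue. The latter is geometric with ratio $1-\varepsilon/\mu_j$ and has mean at most $\mu_j/\varepsilon$.

By memorylessness, the time needed to serve the customers present is dominated by the stationary waiting time. This exceeds $s$ with probability at most $\exp(-\varepsilon s)$.

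Finally, $\mathbb E^\theta D_e(t)$ equals $\int_0^t\mathbb E^\theta x_e(s)\,ds$ minus the expected number of customers routed over $e$ who are still present. These expected numbers sum to at most $B$. Since $0\le\theta_e\le1$, both (4) and the regret bounds follow. ∎

### C.2 Proof of Lemma 2

By (9), all $y,y'\in\mathcal P$ satisfy

$$\langle c^k-\theta,y-y'\rangle\le\eta_k+\tfrac1{15}\big(\Delta_\theta(y)+\Delta_\theta(y')\big).$$

Taking $y$ optimal for $c^k$ and $y'=x$ gives the upper bound in (10). Taking $y=x$ and $y'=x^\theta$, and using $\Delta_{c^k}(x)\ge\langle c^k,x^\theta-x\rangle$, gives the lower bound.

For (11), write $z_e=H_kx_e^k$, $\sigma_e=\sigma_e^k(x^k)$ and $w=c^{k+1}-\theta\in[-1,1]^L$. Let $N_e$ be the number of completions on line $e$ in episode $k$. Call $e$ *light* if $z_e\le16k$. Call any other line *good* if $N_e\ge z_e/4$, and *bad* otherwise.

Let $w'$ equal $w$ on good lines and $0$ elsewhere. On a light line, $|w_e|\le1\le17k\sigma_e^2$. Since $f$ is nondecreasing in every coordinate,

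$$f(\pm w)\le f\big((\pm w'_e+17k\sigma_e^2)_e\big)+\max_{y\in\mathcal P}\sum_{e\text{ bad}}y_e. \tag{15}$$

*Bad lines.* Let $A_e$ count the customers routed over $e$ in the first half of the episode. Given $x^k$, it is Poisson with mean $z_e/2$. Call a server *late* if some customer present there at the midpoint is still present at the end of the episode.

If $e$ is bad, then either $A_e<z_e/4$ or its server is late. For a line that is not light, (5) bounds the conditional probability of the first event by $\exp(-z_e/16)\le2^{-k}$. By Lemma 1 and (2), the last term of (15) has expectation at most

$$L\bar\lambda2^{-k}+\sum_j\mu_j\exp(-\varepsilon H_k/2),$$

and $L\bar\lambda2^{-k}=L/H_k$.

*Good lines.* The payoffs of episode $k$ do not affect the queues during that episode. Condition on the past, on $x^k$ and on all counts $N_e$. The $w_e$ on good lines are then independent averages of $N_e$ independent centered variables in $[-1,1]$.

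In the convex order, each such variable is dominated by a uniform random sign. The sign is in turn dominated by $\sqrt{\pi/2}\,\gamma$ for a standard Gaussian $\gamma$, because $\mathbb E(\sqrt{\pi/2}\,\gamma\mid\operatorname{sign}\gamma)=\operatorname{sign}\gamma$. On a good line $N_e\ge(1+z_e)/5$, so $\sqrt{\pi/(2N_e)}\le3\sigma_e$.

Adding independent centered Gaussians can only increase the expectation of the convex function $f$. The conditional expectation of the first term on the right of (15) is thus at most

$$\mathbb E_gf\big((3\sigma_eg_e+17k\sigma_e^2)_e\big)=\mathbb E_gf\big(p^k(x^k,g)/16\big).$$

For any $p\in\mathbb R^L$, the upper bound in (10) gives

$$f(p/16)=\tfrac1{16}\max_{y\in\mathcal P}\Big(\langle p,y\rangle-\tfrac{16}{15}\Delta_\theta(y)\Big)\le\tfrac1{16}\big(h(c^k+p)-h(c^k)+\eta_k\big).$$

Since $h(c^k)\ge\langle c^k,x^k\rangle$, the conditional expectation is at most $(\Phi_k(x^k)+\eta_k)/16$. Adding the bounds for the two signs proves (11). ∎

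### C.3 Proof of Lemma 3

The function $h$ is convex and nondecreasing, and $\mathbb E_gp^k(x,g)\ge0$. Jensen's inequality gives $\Phi_k(x)\ge\Delta_{c^k}(x)\ge0$. With (10), this yields

$$\Delta_\theta(x)\le\tfrac32\big(\Phi_k(x)+\eta_k\big)\qquad\text{for all }x\in\mathcal P. \tag{16}$$

For $x\in\mathcal P$, let $Y^x(g)$ be the first vertex, in a fixed order, that maximizes $\langle c^k+p^k(x,g),y\rangle$. Raising one objective coefficient cannot lower the corresponding coordinate of a maximizer, so $Y^x$ is a monotone rule.

For each $x$, the maximizer is unique for almost every $g$, because all $\sigma_e^k(x)$ are positive. By dominated convergence, $x\mapsto\mathbb E_gY^x(g)$ is a continuous map of $\mathcal P$ into itself. By Brouwer's theorem it has a fixed point $x^\circ$.

Put $Y=Y^{x^\circ}$, so that $\bar Y=x^\circ$. The terms with $c^k$ in (7) then cancel, and

$$\Phi_k(x^\circ)=48\sum_e\sigma_e^k(\bar Y)\,\mathbb E_g(g_eY_e)+272k\sum_e\frac{x_e^\circ}{1+H_kx_e^\circ}\le\tfrac13\Delta_\theta(x^\circ)+\frac{\Gamma_k(\theta)+272kL}{H_k}.$$

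Substituting (16) and rearranging gives $\Phi_k(x^\circ)\le\eta_k+(2\Gamma_k(\theta)+544kL)/H_k$. The choice of $x^k$ now gives the first inequality in (13), and (16) gives the second. ∎

### C.4 Proof of Lemma 4

We use Nelson's hypercontractive inequality [15]: under the standard Gaussian measure in any dimension, $\|T_r\varphi\|_2\le\|\varphi\|_{1+r^2}$ for $0\le r\le1$.

Take $r=k^{-1/2}$. If $0\le\varphi\le2^{k+1}$ and $\mathbb E\varphi\ge1$, then

$$\|T_r\varphi\|_2\le\|\varphi\|_{1+1/k}\le\big(2^{k+1}\big)^{\frac1{k+1}}(\mathbb E\varphi)^{\frac k{k+1}}\le2\,\mathbb E\varphi. \tag{17}$$

Let $F_1=T_{1/\sqrt2}F$ and $F_2=T_rF_1=T_\rho F$. Both are smooth, take values in $[0,2^k]$, have mean $b$, and are nondecreasing in coordinate $e$. Differentiating the Gaussian kernel gives

$$G(\xi):=\partial_eF_1(\xi)=\mathbb E_g\Big(g_eF\big((\xi+g)/\sqrt2\big)\Big)\in[0,2^k],\qquad \mathbb EG=a/\sqrt2 .$$

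Further, $\partial_eF_2=rT_rG\ge0$ has mean $\rho a$. Gaussian integration by parts yields

$$\mathbb E\big(\xi_e\sqrt{1+F_2}\big)=\tfrac12\,\mathbb E\frac{\partial_eF_2}{\sqrt{1+F_2}}\ge0. \tag{18}$$

The lemma is therefore immediate if $a\le2$.

If $a>2$, then (17) applies both to $G$ and to $1+F_1$. By the Cauchy–Schwarz inequality,

$$\mathbb E\big((1+F_2)\,\partial_eF_2\big)\le\|T_r(1+F_1)\|_2\cdot r\|T_rG\|_2\le4(1+b)\rho a .$$

Thus $1+F_2$ has mean at most $4(1+b)$ under the probability measure whose density with respect to the Gaussian measure is $\partial_eF_2/(\rho a)$. Jensen's inequality for $s\mapsto s^{-1/2}$ under this measure shows that (18) is at least $\rho a/(4\sqrt{1+b})$. Rearranging proves the lemma. ∎

### C.5 Proof of Lemma 5

By taking finite subsets that increase to a dense subset, and using dominated convergence, we may assume that $\mathcal Z$ is finite. Let $Z$ be the first maximizer of the perturbed objective in a fixed order. The difference to be bounded is at most $\sum_e\mathbb E(\xi_e\psi(Z_e))$. It suffices to bound each term by $\kappa\int_0^U\psi'^2$.

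Fix $e$. Condition on all other coordinates of $\theta$ and $\xi$, and on $|\xi_e|=r>0$. Let $z_0<\dots<z_m$ be the values of coordinate $e$ on $\mathcal Z$. Let $V_i$ be the maximum of the remaining terms of the objective over the points whose coordinate $e$ equals $z_i$.

If $\theta_e=s$ and $\xi_e=\pm r$, then $Z_e$ is a value $z^\pm(s)$ that maximizes

$$sz_i+V_i\pm r\psi(z_i)$$

over $i$. We use this definition for all real $s$. Adding the two optimality inequalities shows that $\psi(z^+(s))\ge\psi(z^-(s))$. The sign of $\xi_e$ is uniform, and $\theta_e$ has conditional density at most $\kappa$. The conditional expectation of $\xi_e\psi(Z_e)$ is therefore at most

$$\frac{\kappa r}2\int_{\mathbb R}\Big(\psi(z^+(s))-\psi(z^-(s))\Big)\,ds. \tag{19}$$

For $1\le i\le m$, put

$$w_i=z_i-z_{i-1},\qquad d_i=\frac{\psi(z_i)-\psi(z_{i-1})}{w_i},\qquad v_i=-\frac{V_i-V_{i-1}}{w_i},$$

and equip $\mathbb R^m$ with the inner product $\langle y,y'\rangle_w=\sum_iw_iy_iy_i'$.

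Let $\tau_i^\pm$ be the slope on $[z_{i-1},z_i]$ of the greatest convex minorant of the points $(z_l,-V_l\mp r\psi(z_l))$, $0\le l\le m$. If $s$ is not one of these slopes, then $z^\pm(s)\ge z_i$ exactly when $s>\tau_i^\pm$. Hence, for almost every $s$,

$$\psi(z^\pm(s))=\psi(z_0)+\sum_iw_id_i\,\mathbf 1\{s>\tau_i^\pm\}.$$

The integral in (19) thus equals $\langle d,\tau^--\tau^+\rangle_w$.

We now use the classical description of isotonic regression [16, Chapter 1]: the slopes of the greatest convex minorant are the projection, in $\langle\cdot,\cdot\rangle_w$, of the original slopes onto the convex cone of nondecreasing vectors. So $\tau^\pm$ is the projection of $v\mp rd$. Projections onto closed convex sets are nonexpansive, which gives $\|\tau^--\tau^+\|_w\le2r\|d\|_w$.

Consequently, (19) is at most $\kappa r^2\|d\|_w^2$. The Cauchy–Schwarz inequality on each interval $[z_{i-1},z_i]$ gives $\|d\|_w^2\le\int_0^U\psi'^2$. Since $\mathbb E\xi_e^2=1$, the proof is complete. ∎

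### C.6 Proof of Proposition 1

At most $n$ episodes start before time $n$. Their lengths are at least $\ln^\beta n$ and at most $O(\ln^\beta n)$. Let $s_a$ denote the time spent so far on action $a$, and let $\bar\theta_e[N]$ be the average of the first $N$ payoffs on line $e$. With probability $1-o(1)$, uniformly in $\theta$, the following two statements hold.

**(a)** At the end of every episode up to time $n$, each line $e$ of each action $a$ satisfies $s_a/2\le N_e\le2s_a$.

This is trivial if $s_a=0$. Otherwise, the number of customers routed over $e$ is a unit Poisson process evaluated at $s_a$. By Chernoff's bound and a union bound, all $2n$ processes stay within $s/4$ of $s$ for $s\in[\ln^\beta n,n]$, with probability $1-o(1)$. By the geometric domination in C.1, all queues at all these episode ends are shorter than $\frac14\ln^\beta n$, again with probability $1-o(1)$.

**(b)** For every power of two $m\in[1,n]$, we have $\sum_e\sup_{N\ge m}|\bar\theta_e[N]-\theta_e|\le3n/\sqrt m$.

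The $2n$ summands are independent. By Doob's inequality for backward martingales, each has second moment at most $1/m$. Chebyshev's inequality bounds the failure probability by $2/n$ for each $m$.

Assume (a) and (b), and let $s_a>0$. Choosing $m\in(s_a/4,s_a/2]$ shows that the total estimation error of action $a$ is at most $6n/\sqrt{s_a}$. By (a), its total bonus is within a factor $\sqrt2$ of $n\sqrt{\ln(k)/s_a}$. For $k\ge\sqrt n$ and large $n$, its index therefore exceeds its true reward by an amount between

$$\tfrac12n\sqrt{\ln(k)/s_a}\qquad\text{and}\qquad2n\sqrt{\ln(k)/s_a}.$$

Let $a$ be the worse action, $b$ the better one, and $d$ the difference of their rewards. By the central limit theorem, the event $\sqrt n/10\le d\le\sqrt n$ has probability bounded away from zero. Assume it as well.

If $k\ge\sqrt n$ and $s_a\le s_b/25$, then the index of $a$ exceeds that of $b$ by at least

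$$\tfrac12n\sqrt{\ln(k)/s_b}-d\ge\tfrac12\sqrt{n\ln k}-\sqrt n>0 .$$

This includes the case $s_a=0$, in which only the index of $a$ is infinite. So after episode $\sqrt n$, action $b$ is chosen only when $s_b<25s_a$. At time $n$ we thus have $s_b\le25s_a+o(n)$, and hence $s_a\ge n/27$ for large $n$. Lemma 1 now gives $\mathbb E\,R^\theta(n)\ge\mathbb E(d\,s_a)\ge c\,n^{3/2}$. ∎
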